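# Multi-fidelity Optimisation from the Optima of Cheap Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expensive models are often tuned by optimising several cheap versions and extrapolating the best settings to full scale. We ask how much these cheap optima reveal, in the continuous-fidelity Gaussian process model of Kandasamy et al. (2017) with squared exponential kernels. As the information gap $\xi$ tends to zero, reusing one cheap optimum has expected regret $(A+J)\xi^2/2$ to first order. The constant $A$ comes from smooth drift of the optimum, and $J$ from its jumps. A second optimum removes $A$. Further optima are then useless to first order: with up to $\frac13\log(1/\xi)/\log\log(1/\xi)$ of them, the best possible regret is $(J+o(1))\xi^2/2$. However, with $\omega(\log(1/\xi))$ optima, every jump inside the domain can be predicted. For highly multimodal functions, this removes all but a vanishing fraction of the regret. With a continuum of approximations, an arbitrarily short interior piece of the path of optima determines the expensive function almost surely. The reason is that the complex curve of critical points of the Gaussian process is connected.

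## 1 Introduction

In many optimisation problems, the function of interest is so expensive that it can be evaluated only once or twice. The search must then be carried out on cheap approximations, which are often indexed by continuous quantities such as data set size or training time. Kandasamy et al. (2017) modelled this situation by a Gaussian process (GP) $g(z,x)$ on the product of a fidelity space $\mathcal Z$ and a domain $\mathcal X$. The target is the slice $f=g(z_\bullet,\cdot)$. Their method, BOCA, learns about $f$ through a posterior for the whole of $g$.

A common practice keeps much less information. Suppose we need the learning rate and batch size for a network trained on $N_\bullet$ points for $T_\bullet$ iterations. We tune smaller runs at $(N_1,T_1),\dots,(N_k,T_k)$, record the best setting and score for each, and fit a curve through these records. Hyper-parameter scaling laws are obtained in this way.

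How well can the expensive optimum be predicted from the cheap optima alone? While the optimum moves smoothly, curve fitting should work. But a distant local maximum may overtake it after the last cheap fidelity, and the records contain no evaluation near that competitor. One would expect no number of records to help. We show that this is correct up to a roughly logarithmic number of fidelities, and false beyond it.

Our **main contributions** are:

1. The exact first-order regret of the best rule based on few cheap optima. Two optima are as good as any fixed number, and even as a slowly growing number.
2. A rule, ROCA, which predicts jumps once the number of optima is more than logarithmic. This locates the transition up to a $\log\log$ factor.
3. A proof that a continuum of cheap optima determines $f$. It rests on a connectedness theorem for the complex critical points of the GP.

### Related Work

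Regret bounds for multi-fidelity optimisation usually concern algorithms which retain all their evaluations, under either a GP model (Kandasamy et al., 2017) or a bound on the bias (Sen et al., 2018; Fiegel et al., 2020). Transferring or extrapolating the optimum has mostly been studied empirically (Yang et al., 2022; Fetterman et al., 2023; Chen et al., 2026).

Two recent papers are closest to ours. Ghosh et al. (2025) analyse transfer for a fixed, locally strongly convex limiting objective, where the loss is quadratic in the displacement of the optimum. This corresponds to our drift term. They also exhibit a network whose best learning rate shifts abruptly with width. We find that, averaged over a GP, such shifts contribute at the same order as drift and can dominate it. Sutter et al. (2026) study GP optimisation when the target fidelity cannot be queried, and show that the regret can remain positive even if the approximations are known completely. Their result is qualitative. Neither paper gives a lower bound for rules which extrapolate optima, or a way to anticipate a jump.

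The split into drift and jumps is familiar from the physics of random landscapes, where the jumps are called shocks (Le Doussal and Wiese, 2009). Our connectedness theorem is an analogue of the classical connectedness of projective complete intersections. We adapt the classical proof, using the estimates of Andreotti and Vesentini (1965) and the Koszul complex as in Hörmander (1967). Reaching all solutions of a polynomial system from a single one, through complex parameters, is the idea behind monodromy solvers (Duff et al., 2019).

Other related results concern different sets. Severo (2022) studies unbounded components of real level sets, and Ghosh and Peres (2017) recover a planar Gaussian entire function, up to a phase, from all its zeros. A squared exponential GP is determined by its values on an open set, but not by its values on an algebraic hypersurface (see Karvonen and Oates, 2026). Neither fact covers our data, which lie on one arc chosen by the GP itself.

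## 2 Preliminaries

### 2.1 Some Background Material

**Continuous approximations:** Let $\mathcal Z=[0,1]^p$ and $\mathcal X=[0,1]^d$. Following Kandasamy et al. (2017), $g$ is a centred GP with a product kernel. We take both factors to be squared exponential (SE):
$$\kappa([z,x],[z',x'])=\exp\Big(-\frac{|z-z'|^2}{2h_{\mathcal Z}^2}\Big)\exp\Big(-\frac{|x-x'|^2}{2h_{\mathcal X}^2}\Big).$$
The target $f=g(z_\bullet,\cdot)$ has maximum $f_\star$, attained at $x_\star$.

**Information gap:** The quality of a fidelity is measured by $\xi(z)=(1-e^{-|z-z_\bullet|^2/h_{\mathcal Z}^2})^{1/2}$. This is the standard deviation of $f(x)$ given $g(z,x)$.

### 2.2 Problem Set Up

**Cheap optima:** The cheap fidelities $z_1,\dots,z_k$ are chosen in advance on a ray from $z_\bullet$, such as the diagonal of $\mathcal Z$. Let $t$ be distance along the ray in units of $h_{\mathcal Z}$, and measure $x$ in units of $h_{\mathcal X}$. From now on $\mathcal X=[0,\ell]^d$ with $\ell=1/h_{\mathcal X}$. The model becomes a GP $G(t,x)$ with kernel $e^{-|w-w'|^2/2}$, where $w=(t,x)\in\mathbb R^n$ and $n=d+1$.

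The target is $f=G(0,\cdot)$. For a fixed $b>1$, the cheap fidelities satisfy
$$\epsilon=t_1<t_2<\dots<t_k\le b\epsilon .$$
We write $\xi=\xi(z_1)=(1-e^{-\epsilon^2})^{1/2}$, so that $\xi\sim\epsilon$ as $\epsilon\to0$.

Let $M(t)=\max_{x\in\mathcal X}G(t,x)$, and let $x(t)$ be the lexicographically first maximiser. The data are
$$\mathcal D=(x_i,m_i)_{i=1}^k,\qquad x_i=x(t_i),\quad m_i=M(t_i).$$

**Simple regret:** A rule is a possibly randomised map from $\mathcal D$ to a point $\hat x\in\mathcal X$, at which we make our one expensive query. We study
$$R=\inf_{\text{rules}}\ \mathbb E\,[f_\star-f(\hat x)].$$

For comparison, suppose the whole functions $G(t_i,\cdot)$ were revealed. Under a product kernel, the posterior mean of $f$ is a fixed linear combination of them (O'Hagan, 1998; Sutter et al., 2026). It therefore has the law of $(1-\xi_k^2)^{1/2}f$, where $\xi_k^2$ is the posterior variance. The best expected regret is then
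$$\big(1-\sqrt{1-\xi_k^2}\,\big)\,\mathbb Ef_\star . \tag{1}$$
For $k=1$ this is attained at $x_1$, so it equals $R$. For $k\ge2$, linear extrapolation in $t$ gives $\xi_k^2\le 3t_1^2t_2^2/4$, so (1) is $O(\xi^4)$.

**Jumps:** When a competitor overtakes the optimum, $M$ has a kink. Put $\Delta(\tau)=M'(\tau+)-M'(\tau-)\ge0$ and
$$J=\mathbb E\sum_{\tau\in[0,1)}\Delta(\tau).$$
We call $\tau$ *interior* if all maximisers of $G(\tau,\cdot)$ lie in the interior of $\mathcal X$. Let $J_\partial$ be the part of $J$ due to kinks which are not interior. Both constants depend only on $d$ and $h_{\mathcal X}$.

## 3 ROCA: Reconstruction from Optima of Cheap Approximations

Samples of $G$ extend to entire functions on $\mathbb C^n$. For entire $U$, define
$$\|U\|=\sup_{w\in\mathbb C^n}\frac{|U(w)|}{\langle w\rangle e^{\rho(w)}},\qquad \langle w\rangle=1+|w|,\quad \rho(w)=|\operatorname{Im}w|^2 .$$
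We will see that $\|G\|<\infty$ almost surely. Let $\mathcal F$ consist of the entire functions $U$, real on $\mathbb R^n$, such that
$$U(t_i,x_i)=m_i\quad\text{and}\quad\nabla_xU(t_i,x_i)=0\qquad\text{whenever } x_i\notin\partial\mathcal X .$$
These are linear constraints, and $G$ satisfies them.

> **Algorithm 1: ROCA**
>
> **Input:** data $\mathcal D$ with $k\ge 2$, thresholds $L$ and $B$.
>
> 1. Let $q=(x_2-x_1)/(t_2-t_1)$. If $|q|\le L$, let $x^{\rm lin}$ be the projection of $x_1-t_1q$ onto $\mathcal X$. Otherwise let $x^{\rm lin}=x_1$.
> 2. Let $\hat G$ minimise $\|U\|$ over $\mathcal F$, and let $x^{\rm rec}$ maximise $\hat G(0,\cdot)$ on $\mathcal X$.
> 3. Return $x^{\rm rec}$ if $U(0,x^{\rm rec})\ge U(0,x^{\rm lin})$ for all $U\in\mathcal F$ with $\|U\|\le B$. Otherwise return $x^{\rm lin}$.

The minimum in step 2 exists by Montel's theorem. Ties are broken measurably.

### 3.1 Why Jumps Can Be Predicted

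Step 1 corrects for drift. Step 3 guarantees that we do no worse than step 1 when $\|G\|\le B$. To understand step 2, consider the *critical curve*
$$\mathcal C=\{w\in\mathbb C^n:\nabla_xG(w)=0\}.$$
Over the reals, the current optimum and its competitor may trace out different components. Over the complex numbers they cannot.

**Theorem 1.** *Almost surely, $\mathcal C$ is a smooth, connected complex curve.*

The error $\hat G-G$ thus has many zeros on a connected Riemann surface. This forces it to be small on every compact part of the surface, including at competitors which were never observed.

### 3.2 Theoretical Results

We state the regret bounds informally here. Theorem 6 in Appendix B is the precise version.

**Theorem 2 (Informal, regret from $k$ cheap optima).** *As $\xi\to0$:*

| Number of cheap optima | Best expected regret |
|---|---|
| $k=1$ | $R\sim \mathbb Ef_\star\cdot\xi^2/2$ |
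| $2\le k\le\frac13\log(1/\xi)/\log\log(1/\xi)$ | $R\sim J\,\xi^2/2$ |
| $k\gg\log(1/\xi)$ | $R\le (J_\partial+o(1))\,\xi^2/2$ |

The next result compares the three constants. Let $H$ be minus the Hessian of $f$ at $x_\star$, restricted to the open face of $\mathcal X$ containing $x_\star$. The interior counts as a face, and $\operatorname{tr}H^{-1}=0$ at a vertex.

**Proposition 3.** *We have $\mathbb Ef_\star=A+J$, where $A=\mathbb E\operatorname{tr}H^{-1}>0$. Also $J_\partial<J$. As $h_{\mathcal X}\to0$,*
$$A+J_\partial\le d+o(1),\qquad J\sim\sqrt{2d\log(1/h_{\mathcal X})}.$$

For highly multimodal functions, the transition is therefore all or nothing. In the second row, the best extrapolation saves a vanishing fraction of the regret of reusing $x_1$. In the third, it saves all but a vanishing fraction. Comparison with (1) also shows the cost of discarding the sub-optimal runs: two complete approximations give regret $O(\xi^4)$, while any fixed number of optima gives $\Theta(\xi^2)$.

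Our last result does not need a small information gap.

**Theorem 4 (A continuum of optima).** *Fix $h_{\mathcal X}$, $h_{\mathcal Z}$ and a compact interval $I\subset(0,\infty)$ of positive length. Let $t_1,\dots,t_k$ be equally spaced across $I$. Almost surely on the event that some $t\in I$ is interior, $\hat G(0,\cdot)\to f$ uniformly on $\mathcal X$ as $k\to\infty$. In particular, $(x(t),M(t))_{t\in I}$ determines $f$. If in addition $x_\star\notin\partial\mathcal X$, then*
$$f_\star-f(x^{\rm rec})\le Ce^{-ck},$$
*where $c,C>0$ depend on the sample but not on $k$.*

The interval may be arbitrarily short and arbitrarily far from the target. The probability of both interior conditions tends to one as $h_{\mathcal X}\to0$ (Appendix B.5).

**Scope:** The lower bound in the second row also holds when independent noise is added to $\mathcal D$, since rules may be randomised. The positive results use exact optima, and those about jumps also use the analyticity of the SE kernel. They describe the information in the data. We make no claim about the numerical stability or running time of ROCA.

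## 4 Conclusion

We determined how much the optima of cheap approximations reveal about an expensive optimum. A small number of them can correct for drift but not for jumps, and the jumps account for most of the regret in multimodal problems. Slightly more than logarithmically many predict the interior jumps, and a continuum determines the whole function.

We have not closed the $\log\log$ gap between the two regimes, or found the exact constant in the third, where only boundary jumps remain. It would also be interesting to treat Matérn kernels.

# Appendix

## A Some Ancillary Material

### A.1 Standard Facts

**(F1)** With independent standard normal coefficients $a_\alpha$,
$$G(w)=e^{-w\cdot w/2}\sum_\alpha a_\alpha\frac{w^\alpha}{\sqrt{\alpha!}},\qquad w\cdot w=\sum_j w_j^2 .$$
Hence $G$ is entire and $\mathbb E|G(w)|^2=e^{2\rho(w)}$. On a real box, its law has full support in $C^1$.

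**(F2)** For fixed $t$, almost surely $G(t,\cdot)$ has a unique maximiser on $\mathcal X$ (Kim and Pollard, 1990, Lemma 2.6). This maximiser is *nondegenerate*: the Hessian along its open face is negative definite, and the partial derivatives normal to that face are nonzero (Adler and Taylor, 2007, §11.3).

**(F3)** An almost surely finite supremum of centred Gaussian variables with variances at most one has finite mean. It deviates from its mean by more than $a$ with probability at most $2e^{-a^2/2}$ (Borell–TIS). For a smooth stationary field of variance $\sigma^2$, possibly with an extra parameter ranging over a sphere, the expected supremum over $[0,\ell]^j$ is at most $(\sigma\sqrt{2j}+o(1))\sqrt{\log\ell}$. For $f$ this is sharp: $\mathbb Ef_\star\sim\sqrt{2d\log\ell}$.

**(F4)** On a compact interval, $x(\cdot)$ is definable in the o-minimal structure $\mathbb R_{\rm an}$, because $G$ is analytic. So it has one-sided limits everywhere. There is also a finite set $T_0$ such that, on each complementary interval, $x(\cdot)$ is $C^2$ and stays in one open face (van den Dries and Miller, 1996).

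### A.2 Solving the $\bar\partial$ Equation with Decay

For an integer $m\ge0$, let $\mathcal L_m$ be the space of smooth forms $\alpha$ on $\mathbb C^n$ such that $\int|\alpha|^2e^{2m\rho}\langle w\rangle^{-2N}<\infty$ for some $N\ge1$. The following is a case of the vanishing theorem of Andreotti and Vesentini (1965).

**Lemma 5.** *Let $m\ge1$ and $1\le j\le n-1$. Every $\bar\partial$-closed $(0,j)$-form in $\mathcal L_m$ equals $\bar\partial\beta$ for some $\beta\in\mathcal L_m$.*

**Proof:** Work in $L^2(e^{-\varphi})$ with $\varphi=-2m\rho+N\log(2nN+|w|^2)$. The eigenvalues of the complex Hessian of $\varphi$ lie in $[-m,-m+1/(2n)]$. For a compactly supported smooth $(0,j)$-form $\gamma$, the basic identity (Hörmander, 1990, §4.2) reads
$$\|\bar\partial\gamma\|_\varphi^2+\|\bar\partial^*\gamma\|_\varphi^2={\sum_{|S|=j-1}}'\sum_{i,l}\int\varphi_{i\bar l}\,\gamma_{iS}\overline{\gamma_{lS}}\,e^{-\varphi}+{\sum_{|S|=j}}'\sum_i\|\bar\partial_i\gamma_S\|_\varphi^2 .$$
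The first term is at least $-jm\|\gamma\|_\varphi^2$. Integration by parts gives
$$\|\bar\partial_i u\|_\varphi^2=\|(\partial_i-\varphi_i)u\|_\varphi^2-\int\varphi_{i\bar i}|u|^2e^{-\varphi},$$
so the second term is at least $(nm-\frac12)\|\gamma\|_\varphi^2$. The sum is at least $\frac12\|\gamma\|^2_\varphi$.

Compactly supported smooth forms are dense in the graph norm, since $\mathbb C^n$ is complete. The usual duality argument gives a solution in $L^2(e^{-\varphi})$. The solution of least norm is smooth by ellipticity (Hörmander, 1990, §§4.1–4.2). ∎

## B Analysis

We begin with the precise form of Theorem 2.

**Theorem 6.** *Fix $d$, $h_{\mathcal X}$ and $b$. Let $\epsilon\to0$, with $k$ and $t_2,\dots,t_k\in(\epsilon,b\epsilon]$ depending arbitrarily on $\epsilon$.*

*(a) If $k=1$, then $R=(1-\sqrt{1-\xi^2})\,\mathbb Ef_\star$.*

*(b) If $k\ge2$, then $\limsup 2R/\xi^2\le J$.*

*(c) If $k/\log(1/\xi)\to\infty$, then $\limsup 2R/\xi^2\le J_\partial$.*

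*(d) If $k\le\frac13\log(1/\xi)/\log\log(1/\xi)$, then $\liminf 2R/\xi^2\ge J$.*

*The bound in (b) is attained by $x^{\rm lin}$, and that in (c) by ROCA with $B=\log(1/\epsilon)$, on letting first $\epsilon\to0$ and then $L\to\infty$.*

Section B.2 studies the critical curve and proves Theorem 1. Sections B.3 to B.5 prove Theorem 4, Theorem 6 and Proposition 3.

### B.1 Set Up & Notation

**Notation:** Put $s=\nabla_xG:\mathbb C^n\to\mathbb C^d$. Let $\sigma_{\min}(Ds)=\min_{|a|=1}|a^\top Ds|$, and define
$$\Theta=e^{-\rho}\big(|s|+\sigma_{\min}(Ds)\big).$$
We write $\mathrm{poly}(w)$ for a quantity $N\langle w\rangle^N$, where $N$ may change between occurrences and depend on the sample. We call $G$ *regular* if $\|G\|<\infty$ and $\Theta\ge1/\mathrm{poly}$ on $\mathbb C^n$.

On the ball of radius $2/\langle w\rangle$ about $w$, $\rho$ differs from $\rho(w)$ by at most $8$. By Cauchy's estimate, each differentiation therefore costs a factor $O(\langle w\rangle)$ in our growth bounds. In particular,
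$$|\partial^\alpha G(w)|\le C_\alpha\|G\|\langle w\rangle^{1+|\alpha|}e^{\rho(w)}. \tag{2}$$

**Moving the target:** To run a rule *with target $t$* is to apply it to $G(t+\cdot,\cdot)$. Its cheap fidelities are then $t+t_i$. If $r(t)$ is the resulting regret, stationarity gives
$$\mathbb E\,r(0)=\mathbb E\int_0^1r(t)\,dt. \tag{3}$$

**The second derivative of $M$:** Let $K$ be the largest norm of a derivative of $G$ of order at most two on $[-1,3]\times\mathcal X$. It has Gaussian tails. Take $T_0$ from (F4) for $[-1,3]$.

The function $M+Kt^2/2$ is a maximum of convex functions, so $\mu=M''+K\,dt$ is a positive measure. It satisfies $\mu([0,2])\le4K$. Off $T_0$ we have $M'(t)=\partial_tG(t,x(t))$. Differentiating this, and the first-order condition along the face, gives
$$\nu:=M''-\partial_t^2G(t,x(t))\,dt=Q(t)\,dt+\sum_{\tau\in T_0}\Delta(\tau)\delta_\tau, \tag{4}$$
where $Q=\dot x\cdot\nabla_x\partial_tG=-\dot x^\top(\nabla_x^2G)\,\dot x\ge0$. By (F2), a fixed time is almost surely not a kink.

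### B.2 Some Technical Lemmas

**Lemma 7.** *Almost surely, $G$ is regular.*

**Proof:** *Growth.* Let $m=4n+1$. The integral $\int|G|^me^{-m\rho}\langle w\rangle^{-2n-1}$ has finite mean. The sub-mean value inequality on balls of radius $1/\langle w\rangle$ then gives $|G|^me^{-m\rho}\le C\langle w\rangle^{4n+1}$. Thus $\|G\|<\infty$.

*Density of the derivatives.* Let $\mathbf j(w)=e^{-\rho(w)}(\partial^\alpha G(w))_{|\alpha|\le2}$. Its law depends only on $y=\operatorname{Im}w$. For $y=0$ it is a nondegenerate real Gaussian vector. We claim that for $y\ne0$ it has a density on complex space bounded by $C\max(|y|,1/|y|)^{C}$.

Let $\omega\sim\mathcal N(0,I_n)$. By the spectral representation, for complex coefficients with $\sum|c_\alpha|^2=1$,
$$\operatorname{Var}\Big(2\operatorname{Re}\sum c_\alpha\partial^\alpha G(iy)\Big)=\mathbb E\big|P(\omega)e^{-\omega\cdot y}+P^*(\omega)e^{\omega\cdot y}\big|^2,$$
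where $P=\sum c_\alpha(i\omega)^\alpha$ and $P^*=\sum\bar c_\alpha(i\omega)^\alpha$. This is positive for $y\ne0$. The covariance determinant is analytic in $y$, so Łojasiewicz's inequality bounds it below by $c|y|^C$ on bounded sets. For large $y$, the cross term is bounded, while
$$\mathbb E|P(\omega)e^{-\omega\cdot y}|^2=e^{2|y|^2}\,\mathbb E|P(\omega-2y)|^2\ge c\langle y\rangle^{-4}e^{2|y|^2}.$$
This proves the claim.

*Volume of the bad set.* Let $\varrho$ be a large integer. Let $\beta=1$ in the real case and $\beta=2$ in the complex case. We bound the volume of the set of $\mathbf j$ with $|\mathbf j|\le\varrho^5$ and $\Theta\le3\delta$.

Take a $\delta\varrho^{-5}$-net of unit vectors $a$, up to phase. It has $O((\varrho^5/\delta)^{\beta(d-1)})$ points. For one of them, $e^{-\rho}|(s,a^\top Ds)|\le C\delta$. The linear map $\mathbf j\mapsto e^{-\rho}(s,a^\top Ds)$ is onto a space of dimension $2d+1$, uniformly in $a$. The volume is therefore at most
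$$\varrho^C\delta^{\beta(2d+1)-\beta(d-1)}=\varrho^C\delta^{\beta(n+1)}.$$

*Union bound.* By (2), almost surely for all large $\varrho$, we have $|\mathbf j|\le\varrho^5$ on $\{|w|\le\varrho\}$, and $\Theta$ is $\varrho^5$-Lipschitz there. A $\delta\varrho^{-5}$-net of the real ball has $O((\varrho^6/\delta)^n)$ points. Take $\delta=\varrho^{-N_1}$ with $N_1$ large. The probabilities that some net point is bad are then summable in $\varrho$. By Borel–Cantelli, eventually $\Theta\ge2\delta$ on the real ball. Hence $\Theta\ge\delta$ on the part of the complex ball where $|y|\le\delta\varrho^{-5}$.

On the remaining part, the density of $\mathbf j$ is bounded by a fixed power of $\varrho$. Repeat the argument there with $\beta=2$ and a sufficiently small power of $1/\varrho$ in place of $\delta$. ∎

For the rest of this subsection, $G$ is a fixed regular function.

**Lemma 8.** *The map $s$ is a submersion along $\mathcal C$, and*
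$$\min\{1,\operatorname{dist}(w,\mathcal C)\}\le\mathrm{poly}(w)\,e^{-\rho(w)}|s(w)|. \tag{5}$$
*If $w\in\mathcal C$, then all points of $\mathcal C$ within $1/\mathrm{poly}(w)$ of $w$ lie in the component of $w$.*

**Proof:** The first claim follows from $\Theta>0$. Fix $w$ and put $\tilde s=e^{-\rho(w)}s$. Choose $\theta=1/\mathrm{poly}(w)\le1$ with $\Theta(w)\ge\theta$. By (2), choose $\Lambda=\mathrm{poly}(w)\ge\langle w\rangle$ which bounds $D^2\tilde s$ within distance $1/\langle w\rangle$ of $w$. Put $r=\theta/(16\Lambda)$.

If $|\tilde s(w)|>\theta r/4$, then (5) is immediate. Otherwise, the restriction $T$ of $D\tilde s(w)$ to the orthogonal complement of its kernel has an inverse of norm at most $2/\theta$. For $w'$ in the kernel and $w''$ in the complement, both of norm at most $r$, set
$$\Phi(w',w'')=w''-T^{-1}\tilde s(w+w'+w'').$$
This map is $\frac14$-Lipschitz, and $|\Phi(0,0)|\le2|\tilde s(w)|/\theta\le r/2$. So $\Phi(w',\cdot)$ has a unique fixed point, which is continuous in $w'$. The part of $\mathcal C$ in this neighbourhood is therefore a connected graph. Its point over $w'=0$ is within $3|\tilde s(w)|/\theta$ of $w$. ∎

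**Lemma 9.** *Let $m\in\{0,1\}$, and let $u$ be entire with $|u|\le\mathrm{poly}\cdot e^{m\rho}$. If $u$ and its derivatives of order at most $m$ vanish on $\mathcal C$, then $u\equiv0$.*

**Proof:** Taylor's theorem, Cauchy's estimate and (5) give
$$|u|\le\mathrm{poly}\cdot e^{m\rho}\min\{1,\operatorname{dist}(\cdot,\mathcal C)\}^{m+1}\le\mathrm{poly}\cdot e^{-\rho}|s|^{m+1}.$$
Fix $w_0\notin\mathcal C$ and put $a=s(w_0)/|s(w_0)|$. The analytic set $Y=\{w:s(w)\in\mathbb Ca\}$ is defined by $d-1$ equations, so its irreducible components have dimension at least two. On $Y\setminus\mathcal C$, define
$$h=\frac{u\,e^{-w\cdot w/2}}{(\bar a\cdot s)^{m+1}},\qquad\text{so that}\quad|h|\le\mathrm{poly}\cdot e^{-|w|^2/2}.$$

Near $\mathcal C$, the set $Y$ is a manifold on which $\bar a\cdot s$ is a coordinate. So $h$ extends holomorphically to $Y$. It tends to zero at infinity, and every component of $Y$ is unbounded. The maximum principle gives $h\equiv0$, and hence $u(w_0)=0$. ∎

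In particular, no nonzero polynomial vanishes on $\mathcal C$. Thus $\mathcal C$ is nonempty and $t$ is not constant on it.

**Proof of Theorem 1:** Smoothness follows from Lemma 8. Suppose $\mathcal C$ is the disjoint union of nonempty closed sets $\mathcal C_0$ and $\mathcal C_1$. We construct a polynomial equal to $0$ on $\mathcal C_0$ and $1$ on $\mathcal C_1$.

Let $\delta_i$ be the regularised distance to $\mathcal C_i$ (Stein, 1970, Ch. VI). It is smooth off $\mathcal C_i$, is comparable to the distance, and has bounded gradient. By Lemma 8, $\delta_0+\delta_1\ge1/\mathrm{poly}$. Let $\chi$ be a smooth function of $\delta_0/(\delta_0+\delta_1)$ which is $0$ below $1/3$ and $1$ above $2/3$. Then $|\bar\partial\chi|\le\mathrm{poly}$. By (5), $|s|\ge e^\rho/\mathrm{poly}$ on the support of $\bar\partial\chi$.

Work in the exterior algebra generated by the $d\bar w_i$ and new symbols $e_1,\dots,e_d$. Let $\iota$ be the antiderivation with $\iota e_j=s_j$ and $\iota\,d\bar w_i=0$. Then $\iota^2=0$ and $\iota\bar\partial=-\bar\partial\iota$. By (2), $\iota$ maps $\mathcal L_{j+1}$ to $\mathcal L_j$. Define
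$$\sigma=\sum_j\frac{\bar s_j}{|s|^2}e_j,\qquad\alpha_j=\sigma\wedge(\bar\partial\sigma)^{j-1}\wedge\bar\partial\chi .$$
On the support of $\bar\partial\chi$, both $\sigma$ and $\bar\partial\sigma$ are bounded by $\mathrm{poly}\cdot e^{-\rho}$. So $\alpha_j\in\mathcal L_j$. Since $\iota\sigma=1$ and $\iota\bar\partial\sigma=0$,
$$\iota\alpha_1=\bar\partial\chi,\qquad\iota\alpha_{j+1}=\bar\partial\alpha_j .$$
Also $\alpha_{d+1}=0$, because it has degree $d+1$ in the $e_j$.

Put $\beta_{d+1}=\beta_{d+2}=0$. For $j=d,\dots,1$ in turn, we solve
$$\bar\partial\beta_j=\alpha_j+\iota\beta_{j+1},\qquad\beta_j\in\mathcal L_j .$$
The right side lies in $\mathcal L_j$. It is closed, since its $\bar\partial$ equals $\iota\alpha_{j+1}-\iota(\alpha_{j+1}+\iota\beta_{j+2})=0$. Its coefficients are $(0,j)$-forms with $j\le d=n-1$, so Lemma 5 applies.

The function $P=\chi+\iota\beta_1$ satisfies $\bar\partial P=\bar\partial\chi-\iota\alpha_1=0$. It is entire and lies in $\mathcal L_0$, so it is a polynomial. As $\beta_1$ is smooth and $s$ vanishes on $\mathcal C$, we have $P=\chi$ on $\mathcal C$. Lemma 9 gives $P(P-1)\equiv0$. So $P$ is constant, a contradiction. ∎

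The next lemma spreads information along the curve.

**Lemma 10.** *Let $\mathcal K\subset\mathcal C$ be compact. Let $\mathcal U_j$ be the set of entire $u$ with $\|u\|\le1$ such that $u$ and $\nabla_xu$ vanish at some $j$ distinct points of $\mathcal K$.*

*(i) There are $c,C>0$ such that $|u|+|\nabla u|\le Ce^{-cj}$ on $\mathcal K$, for all $j$ and all $u\in\mathcal U_j$.*

*(ii) On every ball of $\mathbb C^n$, $\sup_{u\in\mathcal U_j}|u|\to0$ uniformly as $j\to\infty$.*

**Proof:** By Theorem 1, there is a connected, smoothly bounded domain $\Omega\Subset\mathcal C$ containing a compact neighbourhood $\mathcal K'$ of $\mathcal K$. Its Green function $\Gamma$ is at least some $c>0$ on $\mathcal K'\times\mathcal K'$.

If $h$ is holomorphic on $\mathcal C$ with distinct zeros $w_1,\dots,w_j\in\mathcal K$, then $\log|h|+\sum_i\Gamma(\cdot,w_i)$ is subharmonic on $\Omega$. Hence $|h|\le e^{-cj}\sup_\Omega|h|$ on $\mathcal K'$. This bounds $u$ and $\nabla_xu$.

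In a local coordinate $\zeta$ on $\mathcal C$,
$$\partial_tu\,\frac{dt}{d\zeta}=\frac{du}{d\zeta}-\nabla_xu\cdot\frac{dx}{d\zeta}.$$
The right side is $O(e^{-cj})$ near $\mathcal K$ by Cauchy's estimate. The zeros of $dt/d\zeta$ are isolated, since $t$ is not constant. Applying the maximum principle on small discs around them gives the same bound for $\partial_tu$. This proves (i).

For (ii), take any sequence $u_j\in\mathcal U_j$. By Montel's theorem, each subsequence has a further subsequence converging locally uniformly to some $u$ with $\|u\|\le1$. Applying (i) to larger and larger compact sets shows that $u$ and $\nabla u$ vanish on $\mathcal C$. Lemma 9 gives $u\equiv0$. ∎

**Lemma 11.** *Let $T\subset\mathbb R$ be a compact set of interior times. There are $c,C>0$ such that the following holds for all large $j$. If step 2 is run with target $t\in T$, and at least $j$ of its cheap fidelities lie in $T$, then $\hat w=(t,x^{\rm rec})$ satisfies*
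$$\operatorname{dist}(\hat w,\mathcal C)\le Ce^{-cj},\qquad M(t)-G(\hat w)\le Ce^{-cj}.$$

**Proof:** The set $\mathcal K$ of pairs $(t,x)$, with $t\in T$ and $x$ a maximiser, is a compact subset of $\mathcal C$. It stays away from $T\times\partial\mathcal X$.

Shift $\hat G$ back to the original coordinates and put $u=\hat G-G$. Bounded real shifts change $\|\cdot\|$ by bounded factors, so minimality gives $\|u\|\le C$. By Lemma 10(ii), $u$ and its derivatives are $o(1)$ on bounded sets. By compactness, $\operatorname{dist}(\hat w,\mathcal K)=o(1)$. In particular $x^{\rm rec}\notin\partial\mathcal X$, and so $s(\hat w)=-\nabla_xu(\hat w)$.

Let $\delta=\operatorname{dist}(\hat w,\mathcal C)$. Apply (5), and then Lemma 10(i) on the points of $\mathcal C$ within distance one of $\mathcal K$. This gives
$$\delta\le C|\nabla_xu(\hat w)|\le Ce^{-cj}+o(1)\,\delta ,$$
which proves the first bound. The second follows from $M(t)-G(\hat w)\le u(\hat w)-u(t,x(t))$ and Lemma 10(i). ∎

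### B.3 Proof of Theorem 4

The set of interior times is open. On the stated event it contains a compact subinterval $I'\subset I$ of positive length. For large $k$, at least $c'k$ of the $t_i$ lie in $I'$, for some $c'>0$. Since $\|\hat G-G\|\le2\|G\|$, Lemma 10(ii) gives the uniform convergence. If the unique maximiser $x_\star$ is not on the boundary, Lemma 11 with $T=I'\cup\{0\}$ gives the rate. ∎

### B.4 Proof of Theorem 6

Part (a) is (1). For the other parts we use (3). We find the behaviour of $\epsilon^{-2}\int_0^1r$ for a fixed sample, and then take expectations.

**Part (b).** For $t+\epsilon\notin T_0$, Taylor's theorem gives
$$G(t,x(t+\epsilon))\ge M(t+\epsilon)-\epsilon M'(t+\epsilon)-K\epsilon^2/2 .$$
So the regret of reusing $x_1$ is at most $\int_{(t,t+\epsilon)}(\tau-t)\,\mu(d\tau)$.

The point $x^{\rm lin}$ is within $L\epsilon$ of $x_1$. If a coordinate of $x_1$ is $0$ or $\ell$, extrapolation cannot move it inwards, so it is unchanged after projection. Thus $x^{\rm lin}-x_1$ is orthogonal to $\nabla_xG(t+\epsilon,x_1)$. The regret of $x^{\rm lin}$ therefore satisfies
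$$r(t)\le\int_{(t,t+\epsilon)}(\tau-t)\,\mu(d\tau)+KL(1+L)\epsilon^2. \tag{6}$$
By Fubini's theorem, for any finite union of intervals $W\subset[0,1]$,
$$\frac2{\epsilon^2}\int_Wr\le\mu\big(W+[0,\epsilon]\big)+2KL(1+L)|W|. \tag{7}$$
For $W=[0,1]$, this is bounded by an integrable random variable which does not depend on $\epsilon$.

Let $W_\delta$ be the set of points of $[0,1]$ within $\delta$ of $T_0$. Uniformly off $W_\delta$, we have $q=\dot x(t)+O(\epsilon)$. There are two cases.

- If $|q|\le L$, then $x^{\rm lin}=x(t)+O(\epsilon^2)$ lies in the face of $x(t)$. So $r(t)=O(\epsilon^4)$.
- If $|q|>L$, then $|\dot x(t)|>L-1$ and $r(t)=\epsilon^2Q(t)/2+o(\epsilon^2)$.

Use (7) on $W_\delta$, and let $\epsilon\to0$ and then $\delta\to0$. We obtain
$$\limsup_{\epsilon\to0}\frac2{\epsilon^2}\int_0^1r\le\sum_{\tau\in[0,1]}\Delta(\tau)+\int_0^1Q\,\mathbf 1\{|\dot x|>L-1\}\,dt. \tag{8}$$
Take expectations using the reverse Fatou lemma. Since $\int_0^1Q\le3K$, the last term vanishes in expectation as $L\to\infty$.

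**Part (c).** By (F3), the probability that $\|G\|>\log(1/\epsilon)$ decays faster than any power of $\epsilon$. By Cauchy–Schwarz, this event contributes $o(\epsilon^2)$ to the expected regret.

Now let $r(t)$ be the regret of ROCA multiplied by the indicator of $\|G(t+\cdot,\cdot)\|\le B$. Step 3 ensures that $r(t)$ is at most the regret of $x^{\rm lin}$. So all the upper bounds of part (b) remain valid.

Let $\tau\in(0,1)$ be an interior kink. We claim that $r(t)=o(\epsilon)$ uniformly on $[\tau-\epsilon,\tau]$. For small $\epsilon$, the target and all its cheap fidelities lie in a fixed compact interval of interior times. Moreover $e^{-ck}=o(\epsilon^2)$ for every $c>0$. By Lemma 11, the regret of $x^{\rm rec}$ is $o(\epsilon^2)$.

Suppose step 3 rejects $x^{\rm rec}$ because of some $U$. In the original coordinates, $\|U-G\|\le CB$. Both $(t,x^{\rm rec})$ and $(t,x^{\rm lin})$ are within $O(\epsilon)$ of $\mathcal C$. Lemma 10(i) and Taylor's theorem give $|U-G|=O(B\epsilon^2)$ at both points. As $U$ prefers $x^{\rm lin}$, the regret of $x^{\rm lin}$ is $O(B\epsilon^2)=o(\epsilon)$. This proves the claim.

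The interval $[\tau-\epsilon,\tau]$ thus contributes $o(\epsilon^2)$ to $\int r$. For all other $t$, the atom of $\mu$ at $\tau$ does not appear in (6). Hence (8) holds with the interior kinks removed, and we conclude as before.

**Part (d).** The main step is to show that a rule gains nothing by guessing far from the observed optima. The proof is in Section B.4.1.

**Lemma 12.** *Fix $\eta>0$ and let $k$ be as in (d). Let $\mathcal B$ be the event that $|\hat x-x_i|>\eta$ for all $i$. Uniformly over rules,*
$$\mathbb E\big[(f(\hat x)-f(x_1))\mathbf 1_{\mathcal B}\big]\le o(\epsilon^2).$$

We may therefore replace $\hat x$ by $x_1$ on $\mathcal B$. It suffices to bound (3) from below for
$$r(t)=M(t)-\sup\big\{G(t,y):\ y\in\mathcal X,\ |y-x(t+t_i)|\le\eta\text{ for some }i\big\}.$$

Let $\tau\in(0,1)$ be a kink and let $t\in(\tau-\epsilon,\tau)$. All the cheap fidelities lie in $(\tau,\tau+b\epsilon)$, so their optima tend to $x(\tau+)$. Every $y$ in the supremum therefore satisfies $\partial_tG(\tau,y)\ge M'(\tau+)-K\eta-o(1)$. Since $G(\tau,y)\le M(\tau)$,
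$$G(t,y)\le M(\tau)-(\tau-t)\big(M'(\tau+)-K\eta-o(1)\big).$$
On the other hand, $M(t)=M(\tau)-(\tau-t)(M'(\tau-)+o(1))$. Thus
$$r(t)\ge(\tau-t)\big(\Delta(\tau)-K\eta-o(1)\big).$$
Integrating over these intervals, which are disjoint for small $\epsilon$, gives
$$\liminf_{\epsilon\to0}\frac2{\epsilon^2}\int_0^1r\ge\sum_{\tau\in(0,1)}(\Delta(\tau)-K\eta)_+ .$$
Apply Fatou's lemma, and then monotone convergence as $\eta\to0$. ∎

#### B.4.1 Proof of Lemma 12

We lower $G$ away from the observed optima without changing the data. Since the locations $x_i$ depend on $G$, we first need the conditional law of $G$ given $\mathcal D$. By conditioning on the rule's own randomness, we may assume that it is deterministic.

*The conditional law.* Let $V$ be the span of the basis functions in (F1) with $|\alpha|\le4k$, with the Euclidean norm $|\cdot|$ on coefficients. Write $G=v+G'$, where $v$ is standard normal in $V$ and independent of $G'$. Condition on $G'$.

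By (F2), the set of $v$ for which all $k$ maximisers are unique and nondegenerate is open and has full measure. Split it according to the open faces $F_i$ containing the $x_i$. On each part, the map $v\mapsto\mathcal D$ is smooth. Its derivative in the direction $u\in V$ is
$$\big(H_i^{-1}\nabla_{F_i}u(t_i,x_i),\ u(t_i,x_i)\big)_{i\le k},\qquad H_i=-\nabla^2_{F_i}G(t_i,x_i).$$
This derivative is onto, by Lagrange interpolation in $t$ with coefficients affine in $x$.

The fibre over $\mathcal D$ is an open subset of the affine space defined by $G(t_i,x_i)=m_i$ and $\nabla_{F_i}G(t_i,x_i)=0$. By the coarea formula, the conditional density of $v$ on the fibre is proportional to
$$e^{-|v|^2/2}/\mathrm{Jac}(v).$$
The Jacobian depends on $v$ only through $\mathcal D$ and the matrices $H_i$.

*The perturbation.* Let $u\in V$ be the unit vector which is a positive multiple of
$$e^{-w\cdot w/2}\prod_{i=1}^k|x-x_i|^4 .$$
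It is nonnegative on $\mathbb R^n$ and vanishes to fourth order at each $(t_i,x_i)$. So the translation $v\mapsto v-\epsilon^{0.1}u$ maps the fibre into itself and preserves every $H_i$. On the set $|v|\le\epsilon^{-0.1}$, it increases $|v|^2$ by at most $3$. There it multiplies the conditional density by at least $e^{-3/2}$.

The absolute values of the coefficients of the product sum to at most $(d(1+\ell)^2)^{2k}$. The normalising constant is therefore at most $(d(1+\ell)^2)^{2k}\sqrt{(4k)!}\le(Ck)^{2k}$. Our assumption gives $2k\log k\le(\frac23+o(1))\log(1/\epsilon)$ and $k=o(\log(1/\epsilon))$. Hence, on $\mathcal B$ and for small $\epsilon$,
$$u(t_1,\hat x)\ge c\,\eta^{4k}(Ck)^{-2k}\ge\epsilon^{0.7}.$$

*The cost of guessing.* Let $\gamma=m_1-G(t_1,\hat x)\ge0$. On $\mathcal B$, the translation increases $\gamma$ by at least $\epsilon^{0.8}$. Since $\mathcal B$ and $\hat x$ are functions of $\mathcal D$,
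$$\mathbb P(\mathcal B,\ \gamma\ge\epsilon^{0.8})\ge e^{-3/2}\big(\mathbb P(\mathcal B)-\mathbb P(|v|>\epsilon^{-0.1})\big).$$
Also $f(\hat x)-f(x_1)\le-\gamma+2K\epsilon$. It follows that
$$\mathbb E\big[(f(\hat x)-f(x_1))\mathbf 1_{\mathcal B}\big]\le\big(2\epsilon^{0.9}-e^{-3/2}\epsilon^{0.8}\big)\mathbb P(\mathcal B)+\mathbb P(|v|>\epsilon^{-0.1})+2\epsilon\,\mathbb E[K;\,K>\epsilon^{-0.1}].$$
The first term is nonpositive for small $\epsilon$. The other two decay faster than any power of $\epsilon$, because $\dim V\le(4k+1)^n$ is polylogarithmic and $K$ has Gaussian tails. ∎

### B.5 Proof of Proposition 3

*The decomposition.* Differentiating the kernel shows that $\partial_tG(0,\cdot)$ is an independent copy of $f$, and that $\mathbb E[\partial_t^2G(0,\cdot)\mid f]=-f$. By stationarity, $\mathbb E[M'(1)-M'(0)]=0$. Taking expectations in (4) gives
$$\mathbb Ef_\star=\mathbb EQ(0)+J .$$
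By (F2) and the implicit function theorem, $Q(0)=a^\top H^{-1}a$, where $a$ is the gradient of $\partial_tG(0,\cdot)$ at $x_\star$ along its face. Given $f$, the vector $a$ is standard normal. So $\mathbb E[Q(0)\mid f]=\operatorname{tr}H^{-1}$.

*Strict inequalities.* Let $y$ be $x$ minus the centre of $\mathcal X$, and let $\theta=\ell/4$. For large $\Lambda$, consider
$$(t-\tfrac12)y_1-\Lambda\Big[(y_1^2-\theta^2)^2+\sum_{j\ge2}y_j^2\Big].$$
By (F1), with positive probability $G$ is as close as we wish to this function in $C^1([0,1]\times\mathcal X)$. On that event, all maximisers are near $y=(\pm\theta,0,\dots,0)$, with the minus sign near $t=0$ and the plus sign near $t=1$. So $M'$ passes from negative to positive values while avoiding $(-\theta/2,\theta/2)$. There is thus an interior kink, which gives $J_\partial<J$. On the same event $x_\star\notin\partial\mathcal X$, which gives $A>0$.

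*Small bandwidths.* Define
$$\tilde M(t)=\max\Big\{\max_{x\in\partial\mathcal X}G(t,x),\ \ \tfrac13+\max_{x\in\mathcal X,\,|e|=1}\big(G+\tfrac13\partial_e^2G\big)(t,x)\Big\},$$
where $e$ ranges over directions in $\mathbb R^d$. If $\tilde M(t)<M(t)$, then $t$ is interior, and minus the Hessian at each maximiser is at least the identity.

Let $\psi=\Psi(M-\tilde M)$, where $\Psi$ is smooth, decreases from $1$ on $(-\infty,0]$ to $0$ on $[1,\infty)$, and has $|\Psi'|\le2$. Then $\psi=1$ at every kink which is not interior. Since $\psi(0)$ is a function of $f$, we also have $\mathbb E[Q(0)(1-\psi(0))]\le d$. Therefore
$$A+J_\partial\le d+\mathbb E\int_{[0,1)}\psi\,d\nu=d-\mathbb E[\psi'(0)M'(0)]+\mathbb E[\psi(0)f_\star].$$
The equality uses (4) and integration by parts. The boundary terms cancel by stationarity.

The locally Lipschitz stationary processes $M$ and $\tilde M$ are almost surely differentiable at $0$. Each derivative is the $t$-derivative at a maximiser, which can be chosen as a function of $f$. Given $f$, both derivatives are therefore centred normal with variance at most one. Writing $E=\{M(0)<\tilde M(0)+1\}$, we obtain
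$$A+J_\partial\le d+4\,\mathbb P(E)+\mathbb E[\,|f_\star|;\,E\,].$$

The field $G+\frac13\partial_e^2G$ has variance $1-\frac23+\frac13=\frac23$, and $\partial\mathcal X$ has dimension $d-1$. By (F3),
$$\mathbb E\tilde M(0)\le\Big(\sqrt{2\max(d-1,\,2d/3)}+o(1)\Big)\sqrt{\log\ell},\qquad\mathbb EM(0)\sim\sqrt{2d\log\ell}.$$
Concentration gives $\mathbb P(E)\le\ell^{-c}$ for some $c>0$ and all large $\ell$. In particular, any fixed time is interior with probability tending to one. By Cauchy–Schwarz, $A+J_\partial\le d+o(1)$. Finally, $J=\mathbb Ef_\star-A\sim\sqrt{2d\log\ell}$. ∎
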